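\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\title{A Short Proof of the Synthesis Certificates for Coordinated Droop Control in Linearized Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the linearized DistFlow model with bounded disturbances, Pantazis and Chong gave a linear program whose feasible points define coordinated droop controllers with all-time bounds on the controller states, voltages and inverter commands. Their proof passes through four auxiliary results and rests on a Nagumo-type invariance principle. We prove the same theorem directly, in two short paragraphs. Over a finite horizon, we take the largest ratio of a controller state to its certified radius. If this ratio exceeded one, it would be at most a weighted average of itself and one, with positive weight on one, which is impossible. No invariance theorem, comparison principle or uniqueness of solutions is used. The only property required of the droop functions is $|K_i(v)|\le d_i|v|$, and the bounds hold along every trajectory. The same argument covers sparse inverter placement.
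\end{abstract}

\section{Introduction}

Inverters on low voltage feeders commonly support the voltage by droop control, which sets the reactive power according to a local voltage measurement. Since generation and load keep changing, an operator needs bounds on voltages and inverter commands that hold during transients as well as at equilibrium. The obstacle to proving such bounds is a circularity. The voltages are small if the controller states are small, and the controller states are small if the voltages are. This paper is about the simplest way to break that circle.

Equilibria, stability and design of local droop laws are studied in \cite{Zhou,Baker}. For the linearized DistFlow model \cite{BaranWu}, all-time bounds based on worst-case constants were obtained in \cite{Chong1,Chong2}. Pantazis and Chong \cite{PC} refined them bus by bus, introduced a coordinated controller, and proposed a linear program that selects the controller together with its certificates. Their main result, \cite[Theorem~4]{PC}, states that every feasible point of this program is safe. They break the circle by checking the sign of the vector field on each face of a box. The passage from such non-strict boundary inequalities to invariance is Nagumo's principle \cite{Nagumo,Blanchini}, which needs a regularity hypothesis such as uniqueness of solutions. The later work \cite{PBC} also argues on the boundary, for ellipsoids and under attacks. Boundary tests for product sets under Lipschitz dynamics are developed in \cite{Dekkaki}.

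Outside power systems, the closest results are the componentwise bounds of \cite{KHS,HS}. In particular, \cite[Theorem~7(a)]{HS} gives invariant boxes for perturbations bounded by an affine function of a delayed state, under a strict spectral radius condition. The two devices we use are classical. Estimating a supremum over a finite horizon in terms of itself is the idea of the small-gain theorem \cite{Zames}, and weighted maximum norms are standard for positive and delay systems \cite{FCJ}. We observe that the constraints of \cite{PC} allow these devices to replace the invariance argument altogether.

\subsection{Main Contributions}

The model, the controller, the linear program and the certificates are those of \cite{PC}. Our contributions are the following.

\textbf{(1) A direct proof of the synthesis theorem.}
We prove \cite[Theorem~4]{PC} for every feasible point and with the same bounds (Theorem~\ref{thm:main}). The proof uses the triangle inequality, the solution formula for a scalar first-order filter, and the fact that a continuous function attains its maximum on a compact interval.

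\textbf{(2) Fewer hypotheses.}
The bounds hold along every trajectory as soon as $|K_i(v)|\le d_i|v|$. The droop functions need not be monotone, continuous or saturated. The proof carries over to sparse inverter placement (Corollary~\ref{cor:sparse}). It also allows delayed feedback, provided that all inverters use the same copy of each virtual state and the feedforward term is not delayed (Corollary~\ref{cor:delay}).

\section{Problem Formulation}

\subsection{Notation}

Absolute values and inequalities of vectors and matrices are taken entry by entry, so that $|Mx|\le|M||x|$. We write $\one$ for the all-ones vector, $\diag(x)$ for the diagonal matrix built from $x$, and $\varrho(M)$ for the spectral radius. The buses are indexed by $\mathcal N=\{1,\dots,N\}$. The radius vector $r_z$ of \cite{PC} is written $r$, and the residual disturbance is written $w$.

\subsection{Radial Network Model}

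Let $y_i=\bar v^2-v_i^2$ be the deviation of the squared voltage at customer $i$ from its nominal value, and let $y_0$ be the same quantity at the feeder head. Let $q_g$, $q_c$ and $\rho$ collect the reactive injections, reactive consumptions and net active injections. The linearized DistFlow model of \cite{Chong1,PC} is
\begin{equation}\label{eq:network}
y=Hq_g+\phi+y_0\one ,
\end{equation}
where
\begin{align*}
H_{ij}&=-2\sum_{k=0}^{\min\{i,j\}-1}X_k-2X'_{i-1}\one_{\{i=j\}},\\
\phi_i&=2\sum_{k=0}^{i-1}\sum_{j=k+1}^{N}(X_kq_{c,j}-R_k\rho_j)+2X'_{i-1}q_{c,i}-2R'_{i-1}\rho_i .
\end{align*}
Here $R_k,X_k\ge0$ are the resistances and reactances of the feeder segments, and $R'_k,X'_k\ge0$ are those of the customer lines. The coordinated controller has a virtual state $z\in\mathbb R^N$ and is given by
\begin{equation}\label{eq:controller}
q_g=Gz+\tilde q,\qquad \tilde q(t)=q_\phi+y_0(t)q_y,\qquad
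\tau_i\dot z_i=-z_i+K_i(y_i),\quad i\in\mathcal N,
\end{equation}
with time constants $\tau_i>0$. Substituting into \eqref{eq:network} gives
\begin{equation}\label{eq:loop}
y=HGz+w,\qquad w:=H\tilde q+y_0\one+\phi .
\end{equation}
We work under two assumptions.

\begin{assumption}\label{as:droop}
For each $i\in\mathcal N$ there is $d_i\ge0$ such that $|K_i(v)|\le d_i|v|$ for all $v\in\mathbb R$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:dist}
For all $t\ge0$, $|\rho(t)|\le\bar\rho$, $|q_c(t)|\le\bar q_c$ and $y_0(t)\in[\underline y_0,\overline y_0]$. \hfill$\square$
\end{assumption}

We set $D=\diag(d_1,\dots,d_N)$ and $K(y)=(K_i(y_i))_{i\in\mathcal N}$. In \cite{PC}, $K_i$ is bounded, vanishes at $0$, and has difference quotients in $[0,d_i]$, which implies Assumption~\ref{as:droop}. Assumption~\ref{as:dist} is the disturbance model of \cite{PC}. Bounding each term of $\phi_i$ gives $|\phi(t)|\le\bar\phi$, where
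\[
\bar\phi_i:=2\sum_{k=0}^{i-1}\sum_{j=k+1}^{N}(X_k\bar q_{c,j}+R_k\bar\rho_j)+2X'_{i-1}\bar q_{c,i}+2R'_{i-1}\bar\rho_i .
\]

A \emph{trajectory} is a locally absolutely continuous function $z$ on $[0,t_f)$, $0<t_f\le\infty$, that satisfies the differential equations almost everywhere. The signals $q_g$ and $y$ are defined by the algebraic equations at every time, and all bounds below are asserted on the whole of $[0,t_f)$. For the droop functions of \cite{PC} and measurable disturbances, the vector field is globally Lipschitz in $z$, so the trajectory exists with $t_f=\infty$ \cite[Appendix~C]{Sontag}. Our estimates do not use this fact.

\subsection{Problem Statement}

The design data are the initial state $z(0)$, a communication mask $\mathcal M\subseteq\mathcal N\times\mathcal N$, inverter limits $Q^{\max}$, a vector $\underline r>0$, constants $0<\underline\alpha_i\le\overline\alpha_i$, and weights $\varepsilon_r,\varepsilon_A,\varepsilon_V\ge0$. The program $(\widetilde{\mathrm P})$ of \cite{PC} minimizes
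\[
\|b\|_1+\varepsilon_r\|r\|_1+\varepsilon_A\sum_{i,j}A_{ij}+\varepsilon_V\sum_{i,j}V_{ij}
\]
over $U\in\mathbb R^{N\times N}$, $A,V\in\mathbb R_{\ge0}^{N\times N}$, $\mu,r,b\in\mathbb R^N_{\ge0}$ and $q_\phi,q_y\in\mathbb R^N$, subject to
\begin{subequations}\label{eq:lp}
\begin{align}
&|HU|\le A,\qquad |U|\le V,\qquad A\one+\mu\le b,\label{lp:a}\\
&|H(q_\phi+y_0'q_y)+y_0'\one|\le\mu-\bar\phi, && y_0'\in\{\underline y_0,\overline y_0\},\label{lp:b}\\
&|q_\phi+y_0'q_y|\le Q^{\max}-V\one, && y_0'\in\{\underline y_0,\overline y_0\},\label{lp:c}\\
&r\ge|z(0)|,\qquad r\ge Db,\qquad r\ge\underline r,\label{lp:d}\\
&U_{ij}=0, && (i,j)\notin\mathcal M,\label{lp:e}\\
&-\overline\alpha_ir_i\le(HU)_{ii}\le-\underline\alpha_ir_i, && i\in\mathcal N.\label{lp:f}
\end{align}
\end{subequations}
Each constraint with an absolute value abbreviates two linear ones. We have two objectives:
\begin{enumerate}
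\item[(i)] Section~\ref{sec:main} proves that every feasible point of $(\widetilde{\mathrm P})$ certifies the closed loop.
\item[(ii)] Section~\ref{sec:fixed} recovers the certificates of \cite{PC} for controllers fixed in advance.
\end{enumerate}

\section{Certificates for Jointly Synthesized Droop Control}\label{sec:main}

\subsection{Safety of the synthesized controller}

We need one fact about differential equations. If $\tau>0$ and $\tau\dot x=-x+u$, then $x(t)=e^{-t/\tau}x(0)+\tau^{-1}\int_0^te^{-(t-s)/\tau}u(s)\,ds$. Hence
\begin{equation}\label{eq:filter}
|u|\le\kappa\ \text{ on }[0,t]\quad\Longrightarrow\quad
|x(t)|\le e^{-t/\tau}|x(0)|+(1-e^{-t/\tau})\,\kappa .
\end{equation}
The following result is \cite[Theorem~4]{PC}, under the weaker Assumption~\ref{as:droop}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:droop} and~\ref{as:dist} hold. Take any feasible point of $(\widetilde{\mathrm P})$ and set $G=U\diag(r)^{-1}$. Then $G_{ij}=0$ for $(i,j)\notin\mathcal M$, and every trajectory of \eqref{eq:network}--\eqref{eq:controller} from $z(0)$ satisfies, at all times,
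\[
|z(t)|\le r,\qquad |y(t)|\le b,\qquad |q_g(t)|\le Q^{\max}.\tag*{$\square$}
\]
\end{theorem}

\emph{Proof:}
Since $G_{ij}=U_{ij}/r_j$ with $r_j>0$, the matrix $G$ vanishes outside $\mathcal M$, and $|G|r=|U|\one$ and $|HG|r=|HU|\one$. By convexity, \eqref{lp:b} and \eqref{lp:c} hold with $y_0(t)$ in place of $y_0'$, so $|w(t)|\le\mu$ and $|\tilde q(t)|\le Q^{\max}-V\one$. With \eqref{lp:a}, this gives
\begin{equation}\label{eq:static}
|HG|r+|w(t)|\le b,\qquad |G|r+|\tilde q(t)|\le Q^{\max}.
\end{equation}
As $y=HGz+w$ and $q_g=Gz+\tilde q$, it suffices to prove $|z|\le r$.

Fix a finite horizon $t_1<t_f$. Let $c$ be the maximum of $|z_j(s)|/r_j$ over $j\in\mathcal N$ and $s\in[0,t_1]$, attained at $(j,s)=(i,t)$. Suppose that $c>1$. On $[0,t_1]$ we then have $|y|\le c|HG|r+|w|\le cb$, and therefore $|K(y)|\le cDb\le cr$. By \eqref{eq:filter} and $|z_i(0)|\le r_i$,
\[
cr_i=|z_i(t)|\le e^{-t/\tau_i}\,r_i+(1-e^{-t/\tau_i})\,cr_i<cr_i ,
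\]
a contradiction. Thus $c\le1$ for every $t_1$, that is, $|z|\le r$. \hfill$\blacksquare$

In words, a trajectory that overshoots its box by a factor $c$ produces droop signals that overshoot by at most the same factor. A first-order filter that starts strictly inside the bound on its input cannot reach that bound in finite time. The structure of $H$ and the shaping constraint \eqref{lp:f} play no role.

\subsection{Comparison with invariance arguments}

The first paragraph of the proof is the algebra of \cite[Lemmas~4 and~5, Proposition~1]{PC}, done once in matrix form. The substantive change is the second paragraph. It replaces both the face-by-face analysis of \cite[Lemma~6]{PC} and the invariance principle with which that lemma concludes. The principle is valid in \cite{PC}, where the droop functions are Lipschitz. It is nevertheless a separate ingredient, since the boundary inequalities alone do not imply invariance.

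\textbf{Example 1.}
Let $N=1$, $\tau_1=d_1=r=b=1$, $HG=-1$ and $w=0$. Let $K(v)=-v$ for $|v|\le1$, and $K(v)=-\operatorname{sgn}(v)\bigl(1+\sqrt{|v|-1}\bigr)$ otherwise. On the box $[-1,1]$ we have $|K(y)|\le d_1|y|\le r$, and the vector field is continuous and vanishes at both endpoints. Yet $z(t)=1+(1-e^{-t/2})^2$ starts in the box, solves $\dot z=-z+K(-z)$, and leaves the box.

This $K$ violates both the hypotheses of \cite{PC} and Assumption~\ref{as:droop}. The example shows that a proof must use some information about the dynamics outside the box. The boundary argument obtains it from Lipschitz continuity, through Nagumo's principle. Our proof obtains it by multiplying the design inequalities by $c$.

A second route to the bound $|z|\le r$ is the general theorem \cite[Theorem~7(a)]{HS}, which is built on Metzler matrices and here requires $\varrho(D|HG|)<1$. The constraints \eqref{eq:lp} give $D|HG|r\le r$, hence $\varrho(D|HG|)\le1$, with strict inequality when $\mu>0$. The proof above needs neither that theorem nor a distinction between these cases.

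\subsection{Sparse inverter placement and delays}

Suppose that only the buses in $\mathcal I\subseteq\mathcal N$ have inverters. Let $m=|\mathcal I|$, and let $S\in\{0,1\}^{m\times N}$ select the components in $\mathcal I$. As in \cite[Section~5.3]{PC}, the vectors $z,r,\underline r,q_\phi,q_y,Q^{\max}$ and the square matrices $G,U,V$ are now indexed by $\mathcal I$, and $A$ is $N\times m$. The injection is $q_g=S^\top(Gz+\tilde q)$, and the differential equations in \eqref{eq:controller} hold for $i\in\mathcal I$. In the program, $H$ becomes $HS^\top$ in \eqref{lp:a}--\eqref{lp:b} and $SHS^\top$ in \eqref{lp:f}, while $r\ge Db$ becomes $r\ge SDb$.

\begin{corollary}\label{cor:sparse}
Let Assumptions~\ref{as:droop} and~\ref{as:dist} hold. For any feasible point of the sparse program and $G=U\diag(r)^{-1}$, every trajectory from $z(0)$ satisfies $|z|\le r$, $|Sq_g|\le Q^{\max}$, and $|y_i|\le b_i$ for all $i\in\mathcal N$. \hfill$\square$
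\end{corollary}

\emph{Proof:}
Repeat the proof of Theorem~\ref{thm:main} with $HS^\top$ in place of $H$. The bound on the filter inputs reads $|SK(y)|\le cSDb\le cr$. \hfill$\blacksquare$

We return to full placement. Since $c$ is a maximum over the entire past, the controller may also act on old data.

\begin{corollary}\label{cor:delay}
Let $\sigma_i(t),\theta_i(t)\in[0,t]$ for all $i\in\mathcal N$ and $t\ge0$. Theorem~\ref{thm:main} remains true if \eqref{eq:controller} is replaced by
\[
q_g(t)=G\hat z(t)+q_\phi+y_0(t)q_y,\qquad
\tau_i\dot z_i(t)=-z_i(t)+K_i\bigl(y_i(\theta_i(t))\bigr),
\]
where $\hat z_i(t)=z_i(\sigma_i(t))$. \hfill$\square$
\end{corollary}

\emph{Proof:}
Now $y=HG\hat z+w$, and \eqref{eq:static} is unchanged. A constant bound on $|z_i|$ or $|y_i|$ over $[0,t_1]$ also bounds the delayed signal there, so each step of the proof applies. \hfill$\blacksquare$

This includes sample-and-hold feedback. Note that all inverters, including inverter $i$, use the same value $\hat z_i$. We make no claim for delays that depend on the receiver, which can destroy cancellations in the product $HG$.

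\section{Certificates for Fixed Controllers}\label{sec:fixed}

Nothing in this section is needed for Theorem~\ref{thm:main}. It shows that the other three theorems of \cite{PC} follow from the same estimates.

\subsection{Fixed coordination matrix}

\begin{corollary}\label{cor:fixed}
Let Assumption~\ref{as:droop} hold. In \eqref{eq:controller}, take any $G$ and any feedforward signal $\tilde q$ such that $|w(t)|\le\tilde\ell$ for all $t\ge0$. Let $r\ge|z(0)|$ and $r\ge D(|HG|r+\tilde\ell)$. If $r>0$, or if $\varrho(D|HG|)<1$, then every trajectory from $z(0)$ satisfies
\[
|z(t)|\le r,\qquad |y(t)|\le|HG|r+\tilde\ell,\qquad |q_g(t)|\le|G|r+|\tilde q(t)|.\tag*{$\square$}
\]
\end{corollary}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

This contains \cite[Theorem~2]{PC}, which assumes $\varrho(D|HG|)<1$. It also gives \cite[Theorem~3]{PC}, which makes the same assumption. By convexity, the vertex constraints imposed there yield $|w(t)|\le\mu\one$ for a scalar $\mu$, and $|G|r+|\tilde q(t)|\le Q^{\max}$.

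\subsection{Heterogeneous certificates for local droop control}

Local droop control is the case $G=I$, $\tilde q=0$, so that $q_g=z$. With saturated droop functions there is no circle to break. The next statement is \cite[Theorem~1]{PC}, and its proof is the original one, condensed by means of \eqref{eq:filter}.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{as:droop} and~\ref{as:dist} hold, and let $|K_i(v)|\le\bar K_i$ for all $i$ and $v$. With componentwise maxima and minima, define
\[
\ell=\bar\phi+\max\{|\underline y_0|,|\overline y_0|\}\one,\qquad
\gamma=|H|\max\{|q_g(0)|,\bar K\}+\ell .
\]
Under local droop control, every trajectory satisfies
\[
|y(t)|\le|H|\max\bigl\{|q_g(0)|,\min\{\bar K,D\gamma\}\bigr\}+\ell .\tag*{$\square$}
\]
\end{proposition}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

\section{Conclusion}

The synthesis theorem of \cite{PC} follows from one scalar estimate, applied where the ratio of state to radius is largest. This removes the appeal to invariance theory, and with it the need for monotone, Lipschitz or saturated droop functions. As in \cite{PC}, the results concern the linearized network model, and they assert bounds rather than convergence. Certificates for receiver-dependent delays and for the nonlinear DistFlow equations are not addressed here.

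\section{Appendix}

\emph{Proof of Corollary~\ref{cor:fixed}:}
It suffices to prove $|z|\le r$. If $r>0$, the second paragraph of the proof of Theorem~\ref{thm:main} applies with $b=|HG|r+\tilde\ell$. If $B:=D|HG|$ has $\varrho(B)<1$, let $p=\sum_{k\ge0}B^k\one$. Then $p\ge\one$ and $Bp\le p$. For every $\epsilon>0$, the vector $r+\epsilon p$ is therefore positive and satisfies both inequalities required of $r$. The first case gives $|z|\le r+\epsilon p$, and we let $\epsilon\to0$. \hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop:local}:}
If $|K(y)|\le\kappa$ at all times for a constant vector $\kappa$, then \eqref{eq:filter} and \eqref{eq:network} give $|y|\le|H|\max\{|q_g(0)|,\kappa\}+\ell$. The choice $\kappa=\bar K$ yields $|y|\le\gamma$. By Assumption~\ref{as:droop} we may then choose $\kappa=\min\{\bar K,D\gamma\}$, which is the claim. \hfill$\blacksquare$

\begin{thebibliography}{99}

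\bibitem{Zhou}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~H. Low.
Reverse and forward engineering of local voltage control in distribution networks.
\emph{IEEE Transactions on Automatic Control}, 2021. arXiv:1801.02015.

\bibitem{Baker}
K.~Baker, A.~Bernstein, E.~Dall'Anese, and C.~Zhao.
Network-cognizant voltage droop control for distribution grids.
\emph{IEEE Transactions on Power Systems}, 2018. arXiv:1702.02969.

\bibitem{BaranWu}
M.~E. Baran and F.~F. Wu.
Optimal sizing of capacitors placed on a radial distribution system.
\emph{IEEE Transactions on Power Delivery}, 4(1):735--743, 1989.

\bibitem{Chong1}
M.~S. Chong, D.~Umsonst, and H.~Sandberg.
Local voltage control of an inverter-based power distribution network with a class of slope-restricted droop controllers.
\emph{IFAC-PapersOnLine}, 2019.

\bibitem{Chong2}
M.~S. Chong, D.~Umsonst, and H.~Sandberg.
Voltage regulation of a power distribution network in a radial configuration with a class of sector-bounded droop controllers.
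In \emph{58th IEEE Conference on Decision and Control}, 2019.

\bibitem{PC}
G.~Pantazis and M.~Chong.
Certificate-based synthesis of coordinated droop control for heterogeneous radial distribution networks.
arXiv:2608.11141, 2026.

\bibitem{Nagumo}
M.~Nagumo.
\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen.
\emph{Proceedings of the Physico-Mathematical Society of Japan}, 24:551--559, 1942.

\bibitem{Blanchini}
F.~Blanchini.
Set invariance in control.
\emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem{PBC}
G.~Pantazis, R.~Boelen, and M.~S. Chong.
Safety verification for voltage control in inverter dominated radial distribution networks under actuator and sensor adversarial attacks.
arXiv:2610.41910, 2026.

\bibitem{Dekkaki}
O.~Cherkaoui Dekkaki, S.~Belamfedel Alaoui, O.~Reynaud, M.~Maghenem, A.~Iovine, and A.~Saoud.
Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density.
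arXiv:2609.36539, 2026.

\bibitem{KHS}
E.~Kofman, H.~Haimovich, and M.~M. Seron.
A systematic method to obtain ultimate bounds for perturbed systems.
\emph{International Journal of Control}, 80(2):167--178, 2007.

\bibitem{HS}
H.~Haimovich and M.~M. Seron.
Bounds and invariant sets for a class of switching systems with delayed-state-dependent perturbations.
\emph{Automatica}, 2013. Theorem numbers refer to arXiv:1202.0455.

\bibitem{Zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part~I.
\emph{IEEE Transactions on Automatic Control}, 11(2):228--238, 1966.

\bibitem{FCJ}
H.~R. Feyzmahdavian, T.~Charalambous, and M.~Johansson.
Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays.
\emph{SIAM Journal on Control and Optimization}, 2014. arXiv:1406.7210.

\bibitem{Sontag}
E.~D. Sontag.
\emph{Mathematical Control Theory}. Springer, second edition, 1998.

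\end{thebibliography}

\end{document}
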